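# A Critical Exponent for Exponential Gaussian Distributions in (Double Sampling) Randomized Smoothing

Claude

*Autonomous unpublished manuscript*

## Abstract

Randomized Smoothing (RS) certifies robustness by adding noise, and Double Sampling Randomized Smoothing (DSRS) sharpens the certificate with a second distribution. Shu et al. (2024) found that the exponent $\eta$ of Exponential General Gaussian (EGG) noise pulls in two directions. A small exponent improves the $\Omega(\sqrt d)$ radius available under a concentration property, while a large one moves the ordinary certificate toward the Gaussian's. We ask whether one distribution can do both jobs, and show that both are governed by the ratio $M$ of the median noise length to its root mean square. In high dimension, the supremum of the ratio to the Gaussian RS certificate is exactly $M$, and the radius under concentration is $(\sqrt{(1-M^2)_+}+o(1))\sigma\sqrt d$. Thus, except at one critical exponent, an EGG distribution either breaks the curse of dimensionality or beats the Gaussian at some sampling probability, and never does both. The critical exponent always exceeds 6, and this constant is sharp. We also determine the DSRS radius at every rate of approach to perfect concentration, and the exact range of exponents in which Exponential Standard Gaussian (ESG) noise ties with the Gaussian.

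## 1. Introduction

Randomized smoothing turns the probability $A$ that a classifier is correct under noise into a certified $\ell_2$ radius. For Gaussian noise the radius is $\sigma\Phi^{-1}(A)$ (Cohen et al., 2019). It does not grow with the dimension $d$, so the implied $\ell_\infty$ radius vanishes. Li et al. (2022) showed that DSRS escapes this curse of dimensionality when the classifier is correct almost everywhere on a ball of radius about $\sigma\sqrt d$. This assumption is called the concentration property.

Shu et al. (2024) extended the analysis to the EGG densities $\propto\|x\|^{-2k}e^{-c\|x\|^\eta}$. Under concentration they obtained the radius $0.02\sigma\sqrt d$ for $d-2k\in\{1,\dots,30\}$ and $\eta\in\{1,\frac12,\dots,\frac1{50}\}$, and their computed constants generally grow as $\eta$ falls. Without concentration, their certificates improve as $\eta$ rises, and they suggested that the Gaussian certificate is a ceiling.

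These two trends were treated as separate mechanisms. We ask how they are related: **must an EGG distribution lose to the Gaussian in order to break the curse of dimensionality, and by how much?** Our contributions are as follows.

- **An exact trade-off.** Let $M$ be the supremum of the ratio to the Gaussian certificate, and let $\mu\sigma\sqrt d$ be the radius under concentration. Then $M^2+\mu^2=1$ whenever $M\le1$. When $M>1$, the radius under concentration stays bounded.
- **The exponent six.** Every $\eta\le6$ breaks the curse, for every fixed $d-2k$. Every $\eta>6$ beats the Gaussian for some $d-2k$ and $A$. The Gaussian ceiling therefore fails in general, but by at most $3.03\%$.
- **Imperfect concentration.** One formula gives the radius however fast or slowly the error inside the ball tends to zero.
- **The range of the ESG tie.** ESG noise ($k=0$) matches the Gaussian RS certificate if and only if $1/d\ll\eta\ll d$.

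## 2. Related work

Cohen et al. (2019) derived the Neyman–Pearson (NP) certificate. Yang et al. (2020) computed it for many other distributions, and Zhang et al. (2020) gave a dual formulation and introduced the factor $\|x\|^{-2k}$. Li et al. (2022) proved the $0.02\sigma\sqrt d$ bound for $\eta=2$ and studied imperfect concentration numerically. Shu et al. (2024) is the closest work. Their proof checks a sufficient condition on a finite table, and the condition already fails for some entries at $\eta=3$.

The same distributions occur in differential privacy. Dong et al. (2021) proved a central limit theorem that covers the single-distribution ESG tie for fixed $\eta\ge1$. Wei et al. (2026) proved that no additive noise asymptotically improves on the Gaussian when $\varepsilon$ is fixed and $\delta$ is small enough. They also found low-dimensional improvements within the EGG family. Our improvement persists as $d\to\infty$. There is no conflict, since $A\to1$ corresponds to $\varepsilon\to\infty$ and $\delta\to1/2$.

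Several of our tools are borrowed. Conical test regions go back to Shannon (1959) and appear in smoothing in Ettedgui et al. (2022). Conditioning on the noise length is also used by Wei et al. (2026). The reflection argument for medians is that of van Zwet (1979), the cube root of a gamma variable is the transformation of Wilson and Hilferty (1931), and the kernel in Lemma A.2 is that of Stein (1986).

## 3. Preliminaries

**Problem setup.** The input is placed at the origin of $\mathbb R^d$, $d\ge3$, and $Z$ is the smoothing noise. A classifier is represented by its measurable error function $g:\mathbb R^d\to[0,1]$. We write $\Phi$ and $\varphi$ for the standard normal CDF and density, $\bar\Phi=1-\Phi$, and $z_A=\Phi^{-1}(A)$.

**Randomized smoothing.** For $A\in(\frac12,1)$, the tight certified radius is
$$r_{\rm NP}(A)=\inf\{\|\delta\|:\ \text{some } g \text{ has } \mathbb Eg(Z)\le1-A \text{ and } \mathbb Eg(Z+\delta)\ge\tfrac12\}.$$

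**Double sampling.** DSRS also measures the accuracy $B$ under the noise truncated to $\|Z\|\le T$. Put $\kappa=\mathbb P(\|Z\|\le T)$, and define the accuracy $C$ outside the ball by $A=\kappa B+(1-\kappa)C$. The radius $r_{\rm DS}$ is the same infimum, taken over $g$ with
$$\mathbb E[g(Z)\mid\|Z\|\le T]\le1-B,\qquad \mathbb E[g(Z)\mid\|Z\|>T]\le1-C.$$
Increasing $g$ only helps the adversary, so this agrees with the equality-constrained problem of Shu et al. Clearly $r_{\rm DS}\ge r_{\rm NP}(A)$.

For $\kappa,B,C\in(0,1)$ with $A>\frac12$, let $\rho_G>0$ solve
$$\kappa\,\Phi(z_B-\rho_G)+(1-\kappa)\,\Phi(z_C-\rho_G)=\tfrac12 .$$
Theorem 5.1 shows that $\sigma\rho_G$ is the limiting DSRS radius of the Gaussian. For $\kappa=\frac12$ we have $\rho_G=(z_B+z_C)/2$.

## 4. Exponential Gaussian distributions and their median length

The EGG distribution has density $p(x)\propto\|x\|^{-2k}\exp(-\|x\|^\eta/(2\sigma_g^\eta))$, with $\sigma_g$ chosen so that $\mathbb E\|Z\|^2=\sigma^2d$. Set
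$$m=d-2k\in(0,d],\qquad a=m/\eta,\qquad h=2/\eta .$$
ESG is the case $m=d$, and the Gaussian is ESG with $\eta=2$. In polar coordinates,
$$Z=\sigma\sqrt d\,SU,\qquad S^2=\frac{\Gamma(a)}{\Gamma(a+h)}\,u^{h},$$
where $U$ is uniform on the unit sphere and $u=\|Z\|^\eta/(2\sigma_g^\eta)$ is an independent $\mathrm{Gamma}(a,1)$ variable. The law of $S$ depends only on $(m,\eta)$, and $\mathbb ES^2=1$. If $u_0$ is the median of $u$, the median $M=M(m,\eta)$ of $S$ satisfies
$$M^2=u_0^{\,h}\,\Gamma(a)/\Gamma(a+h).\tag{1}$$

**Theorem 4.1 (Critical exponent).** *For every $m>0$ there is $\eta_c(m)\in(6,\infty]$ with the following properties.*

1. *$M<1$ for $\eta<\eta_c$, $M=1$ for $\eta=\eta_c$, and $M>1$ for $\eta>\eta_c$.*
2. *$M$ is strictly increasing in $\eta$ on $(0,\max\{\eta_c,12\})$, and $M\to0$ as $\eta\to0$.*
3. *$\eta_c(m)<\infty$ if and only if $m>2$, and $\eta_c(m)\to6$ as $m\to\infty$.*
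4. *$\sup_{m,\eta}M=\sqrt{2/(e\ln2)}=1.0302\ldots$*

The number six appears because $S^2$ is then a multiple of $u^{1/3}$. The cube root is the smallest power whose mean exceeds its median for every gamma distribution. Appendix A contains the proof.

## 5. ESG's certifications: a tie exactly when $1/d\ll\eta\ll d$

Shu et al. derived an exponent-free approximation for ESG, assuming $d\gg\eta$. That assumption is necessary, and a lower restriction on $\eta$ is needed as well.

**Theorem 5.1.** *Let the noise be ESG with exponent $\eta=\eta_d$. Fix $\kappa,B,C\in(0,1)$ with $A>\frac12$, and let $d\to\infty$.*

1. *If $d\eta\to\infty$ and $\eta/d\to0$, then $r_{\rm NP}(A)\to\sigma z_A$ and $r_{\rm DS}\to\sigma\rho_G$.*
2. *If $d\eta$ is bounded, or $\eta/d$ is bounded away from $0$, then $\limsup r_{\rm NP}(A)<\sigma z_A$.*

For very small $\eta$, the median length falls below $\sigma\sqrt d$. For very large $\eta$, the shell carrying the noise is so thin that the length of a noisy input helps to reveal the perturbation. The proof is in Appendix C.

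## 6. EGG's certifications: beating the Gaussian or breaking the curse

We first compare EGG with the Gaussian at equal sampling probabilities. For DSRS we use $\kappa=\frac12$, as in the simulations from which Shu et al. inferred convergence in $\eta$.

**Theorem 6.1 (The ratio to the Gaussian).**

1. *Let $D\in(\frac12,1)$, and define $\theta\in(0,\frac\pi2)$ by $\mathbb P(U_1\le\sin\theta)=D$. For all $d,m,\eta,T$ and all $B,C\le D$,*
$$\max\{r_{\rm NP}(D),\,r_{\rm DS}\}\le M\sigma\sqrt d\,\tan\theta .$$
*Here $\sqrt d\tan\theta\to z_D$ as $d\to\infty$.*
2. *Fix $m,\eta$, $\kappa=\frac12$, and $B,C\in(0,1)$ with $A>\frac12$. Then*
$$\limsup_{d\to\infty}r_{\rm DS}<M\sigma\rho_G,\qquad\limsup_{d\to\infty}r_{\rm NP}(A)<M\sigma z_A .$$
3. *The factor $M$ is best possible in both inequalities, since*
$$\lim_{A\to1}\ \liminf_{d\to\infty}\ \frac{r_{\rm NP}(A)}{\sigma z_A}=M .$$

The upper bounds use conical error regions and pair each quantile of $S$ with the opposite quantile. Truncation at the median is essential to the DSRS inequality in part 2.

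**Proposition 6.2.** *For every $\kappa\in(0,1)\setminus\{\frac12\}$ and every $\eta>0$, there are $m,B,C$ with $\liminf_{d\to\infty}r_{\rm DS}>\sigma\rho_G$.*

Both results are proved in Appendix D.

We turn to the concentration property, which gives $B=1$ for a threshold with $T/(\sigma\sqrt d)\to1$. Sampling cannot establish $B=1$, so we allow $B\to1$ at any rate.

**Theorem 6.3 (The radius under concentration).** *Fix $m,\eta$ and $C_0<1$. Let $d\to\infty$ with $T/(\sigma\sqrt d)\to1$, $C\le C_0$ and $B=1-e^{-L}$, where $L=L_d\to\infty$ and $L=\infty$ is allowed.*

1. *Suppose $M<1$. Put $\lambda=\sqrt{e^{2L/d}-1}$, and let $\mu_d\in(0,1)$ be the unique solution of*
$$\mathbb P\Big(\mu_d/\lambda<S<\sqrt{1-\mu_d^2}\Big)=\tfrac12 .\tag{2}$$
*Then $r_{\rm DS}=(1+o(1))\,\mu_d\,\sigma\sqrt d$. In particular, $\mu_d=\sqrt{1-M^2}$ when $B=1$.*
2. *If $M=1$, then $r_{\rm DS}=o(\sigma\sqrt d)$. If $M>1$, then $r_{\rm DS}=O(\sigma)$.*

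In Equation (2), long noise vectors leave the ball after the shift, and short ones land in a cone that the error budget $e^{-L}$ can cover. The certificate lasts until half of the mass is lost in one of these two ways. Appendix E gives the details.

Theorems 4.1, 6.1 and 6.3 answer our question.

**Corollary 6.4.** *Fix $m$, and take $B=1$ in Theorem 6.3.*

- *If $\eta<\eta_c(m)$, and in particular if $\eta\le6$, then $r_{\rm DS}\sim\mu\sigma\sqrt d$ with $\mu>0$, and the NP radius is asymptotically below the Gaussian's at every $A$. The supremum $M$ of their ratio satisfies*
$$M^2+\mu^2=1.$$
*As $\eta$ increases, $M$ strictly increases and $\mu$ strictly decreases.*
- *If $\eta>\eta_c(m)$, then $r_{\rm DS}$ stays bounded, and the NP radius asymptotically exceeds the Gaussian's at every $A$ close enough to $1$.*

**Sensitivity to relaxation.** If $M<1$ and $L=o(d)$, Equation (2) gives $r_{\rm DS}\sim q\sigma\sqrt{2L}$, where $\mathbb P(q<S<1)=\frac12$. As $\eta\to0$, we have $q\le M\to0$, whereas $\sqrt{1-M^2}\to1$. Compared with any fixed subcritical exponent, a sufficiently small exponent therefore wins at $B=1$ but loses whenever $1\ll L\ll d$.

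## 7. Numerical illustration

Table 1 evaluates Equation (1) at $m=12$, the CIFAR-10 setting of Shu et al. Their preferred exponent $\eta=8$ lies beyond the critical one, so that distribution does not have the $\Omega(\sqrt d)$ guarantee.

*Table 1. The two constants for $m=12$.*

| $\eta$ | 0.5 | 1 | 2 | 4 | 6 | 8 |
|---|---|---|---|---|---|---|
| $M$ | 0.863 | 0.934 | 0.972 | 0.992 | 0.999 | 1.003 |
| $\mu$ | 0.505 | 0.357 | 0.234 | 0.126 | 0.043 | 0 |

Table 2 compares Theorem 6.1(2) with their reported simulations. Neither table is used in the proofs.

*Table 2. Reported radius / bound $M\rho_G$, for $m=10$, $\sigma=1$, $\kappa=\frac12$.*

| $(A,B)$ | $\eta=1$ | $\eta=2$ | $\rho_G$ |
|---|---|---|---|
| (0.6, 0.6) | 0.218 / 0.234 | 0.234 / 0.245 | 0.253 |
| (0.6, 0.9) | 0.320 / 0.349 | 0.346 / 0.366 | 0.379 |
| (0.8, 0.7) | 0.778 / 0.832 | 0.836 / 0.873 | 0.903 |

## 8. Conclusion

Both effects of the EGG exponent come from the median noise length. A short median leaves room inside the concentration ball, but caps the ordinary certificate below the Gaussian's. The two regimes meet at a critical exponent that exceeds six and tends to six as $d-2k$ grows.

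All comparisons here hold the sampling probabilities fixed, so they do not describe how a trained network's accuracy changes with the noise. The gain over the Gaussian is proved only for $A$ close to $1$, and we do not claim that it is visible at usual sample sizes.

# Appendix

## A. Proof of Theorem 4.1

### A.1. Preliminaries

Let $\psi$ be the digamma function. The variable $X=\ln u$ has density $f(x)=e^{ax-e^x}/\Gamma(a)$, mean $\psi(a)$, variance $\psi'(a)$ and median $x_0=\ln u_0$. With $\bar\psi=h^{-1}\int_a^{a+h}\psi$,
$$\ln S=(X-\bar\psi)/\eta,\qquad\ln M=(x_0-\bar\psi)/\eta.\tag{3}$$
Let $s(v)$ denote the $v$-quantile of $S$.

**Lemma A.1.** *For all parameters:*

1. *$u_0<a$, and $1/s(v)+1/s(1-v)>2/M$ for $0<v<\frac12$.*
2. *$u_0^{1/3}<\mathbb Eu^{1/3}$.*

*Proof.* (1) For $y>0$,
$$\ln\frac{f(x_0-y)}{f(x_0+y)}=2u_0\sinh y-2ay .$$
This is strictly convex, vanishes at $0$, and is eventually positive. Since $x_0$ is the median, $f(x_0-y)-f(x_0+y)$ has integral zero over $(0,\infty)$. It must therefore be first negative and then positive. This forces $u_0<a$, and integrating gives
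$$\mathbb P(X<x_0-y)>\mathbb P(X>x_0+y)\qquad(y>0).$$
Hence $s(v)s(1-v)<M^2$, and the AM–GM inequality finishes the proof.

(2) The variable $W=u^{1/3}$ has density $f_W(w)\propto w^{3a-1}e^{-w^3}$ and median $w_0=u_0^{1/3}$. The function $\Delta(y)=f_W(w_0(1+y))-f_W(w_0(1-y))$ has integral zero over $(0,\infty)$ and is positive for $y>1$. On $(0,1)$ it has the sign of
$$(3a-1)\operatorname{artanh}y-3u_0\,(y+y^3/3).$$
If $3a\le1$, this is negative. Otherwise it changes sign at most once, from negative to positive, because
$$\frac{\operatorname{artanh}y}{y+y^3/3}=1+\sum_{j\ge2}\frac{y^{2j}}{(2j+1)(1+y^2/3)}$$
is increasing. So $\Delta$ is first negative and then positive, and $\mathbb EW-w_0=w_0^2\int_0^\infty y\Delta(y)\,dy>0$. ∎

**Lemma A.2.** *Let $\tau(x)=f(x)^{-1}\int_x^\infty(y-\psi(a))f(y)\,dy$. Then $dx_0/da=\tau(x_0)$, and $H(x)=x+a\tau(x)$ is strictly increasing and convex. If $e^{X^*}\sim\mathrm{Gamma}(a+h,1)$, then $\mathbb E\tau(X^*)=(\psi(a+h)-\psi(a))/h$.*

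*Proof.* Since $\partial_af=(x-\psi(a))f$, differentiating $\int_{x_0}^\infty f=\frac12$ gives the first claim. For $b>0$, Fubini's theorem and the series for $\psi$ give
$$\frac{\int e^{bx}\tau(x)f(x)\,dx}{\mathbb Ee^{bX}}=\frac{\psi(a+b)-\psi(a)}{b}=\sum_{n\ge0}\frac1{(a+n)(a+n+b)} .$$
Taking $b=h$ proves the last claim. By uniqueness of Laplace transforms, the same identity shows that
$$\tau(x)f(x)=\sum_{n\ge0}\frac1{a+n}\int_0^\infty f(x+y)e^{-(a+n)y}\,dy .$$
Divide by $f(x)$ and substitute $r=e^y-1$. The $n$-th integral becomes
$$\int_0^\infty\frac{e^{-re^x}}{(1+r)^{n+1}}\,dr=\int_0^\infty\frac{t^ne^{-t}}{n!\,(e^x+t)}\,dt .$$
Summing over $n$,
$$\tau(x)=\int_0^\infty\frac{\omega(t)}{e^x+t}\,dt,\qquad\omega(t)=\int_0^1v^{a-1}e^{-t(1-v)}\,dv .$$
The function $\omega$ decreases strictly from $1/a$ to $0$. Therefore
$$\tau'(x)=-\int_0^\infty\frac{\omega(e^xt)}{(1+t)^2}\,dt$$
is increasing and exceeds $-1/a$. ∎

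### A.2. Proof of the theorem

**Small exponents.** If $\eta\le6$, then $3h\ge1$. Jensen's inequality and Lemma A.1(2) give $\mathbb Eu^h\ge(\mathbb Eu^{1/3})^{3h}>u_0^h$, so $M<1$.

For any $\eta$, insert $x_0<\ln a$ and $\psi(x)>\ln x-1/x$ into (3), and bound the concave function $\ln x$ below by its chord. This gives
$$\ln M\le\frac1m-\frac{\ln(1+2/m)}{2\eta},\tag{4}$$
so $M\to0$ as $\eta\to0$.

**Monotonicity.** Fix $m$ and use $a=m/\eta$ as the variable, so that $h=2a/m$. By (1), Lemma A.2 and Jensen's inequality,
$$\begin{aligned}m\,\frac{d\ln M}{da}&=x_0+a\tau(x_0)-\psi(a+h)-a\,\frac{\psi(a+h)-\psi(a)}h\\&=H(x_0)-\mathbb EH(X^*)\ \le\ H(x_0)-H(\psi(a+h)).\end{aligned}$$
Thus $\partial M/\partial\eta>0$ whenever $x_0<\psi(a+h)$. This holds if $M\le1$, since then $x_0\le\bar\psi$. It also holds if $\eta\le12$, since Lemma A.1(2) and the concavity of $\psi$ give
$$x_0<3\int_a^{a+1/3}\psi\le\psi(a+\tfrac16).$$
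In particular, $M$ has positive derivative wherever it equals $1$, so it takes that value at most once. Call that point $\eta_c$, and set $\eta_c=\infty$ if there is none. This proves parts 1 and 2, with $\eta_c>6$.

**Part 3.** For $m\le2$, the density of $S^2$ is proportional to $v^{m/2-1}e^{-cv^{\eta/2}}$ and is strictly decreasing. The reflection argument of Lemma A.1(2) then puts its mean above its median, so $\eta_c=\infty$.

As $\eta\to\infty$ with $m$ fixed, $a\to0$ and $\mathbb Eu^{ab}=\Gamma(a+ab)/\Gamma(a)\to1/(1+b)$ for each $b>-1$. Hence $u^a$ converges in law to a uniform variable, and
$$M^2\to(1+2/m)\,2^{-2/m}.\tag{5}$$
For $m>2$ this limit exceeds $1$, so $\eta_c<\infty$.

Next fix $\eta$ and let $m\to\infty$. The gamma median satisfies $u_0=a-\frac13+O(1/a)$ (Berg and Pedersen, 2006), and $\bar\psi=\ln a+\frac{h-1}{2a}+O(a^{-2})$. By (3),
$$\ln M=\frac1m\Big(\frac16-\frac1\eta\Big)+O(m^{-2}).$$
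Every $\eta>6$ thus exceeds $\eta_c(m)$ for large $m$.

**Part 4.** The variable $\ln S^2$ has a log-concave density, and hence a log-concave CDF. Taking the tangent to the log-CDF at the median bounds the CDF by $\frac12e^{(x-\ln M^2)/w}$ for some $w>0$. So $S^2$ stochastically dominates $M^2(2V)^w$, with $V$ uniform on $(0,1)$. Taking expectations,
$$M^2\le(1+w)2^{-w}\le2/(e\ln2).$$
By (5), this value is approached when $1+2/m=1/\ln2$. ∎

## B. The likelihood ratio

From now on $\sigma=1$. By rotation invariance we take $\delta=\rho e_1$ with $\rho\ge0$. Write $Z_1=SG_d$, where $G_d=\sqrt d\,U_1$ is independent of $S$ and converges in law to a standard normal variable $G$. Note that $\mathbb EZ_1^2=1$. The log-likelihood ratio is
$$\ell=\ln\frac{p(Z)}{p(Z+\delta)}=k\ln(1+y)+u\big((1+y)^{\eta/2}-1\big),\qquad y=\frac{2\rho Z_1+\rho^2}{dS^2}.\tag{6}$$
We use the standard weak duality bound (see Zhang et al., 2020).

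**Lemma B.1.** *For every error function $g$, measurable set $J$ and $t\in\mathbb R$,*
$$\mathbb E[(g1_J)(Z+\delta)]\le e^t\,\mathbb E[(g1_J)(Z)]+\mathbb E\big[(1-e^{t-\ell})_+\,1_J(Z+\delta)\big].$$

*Proof.* Use $\mathbb E[(g1_J)(Z+\delta)e^{-\ell}]=\mathbb E[(g1_J)(Z)]$ and $0\le g\le1$. ∎

To prove that a radius has lower limit at least $\rho_0$, it suffices to show that $\limsup\mathbb Eg_d(Z+\rho_de_1)<\frac12$ along every subsequence with feasible $g_d$ and $\rho_d\to\rho<\rho_0$.

## C. Proof of Theorem 5.1

By (3), both $\operatorname{Var}\ln S$ and $|\mathbb E\ln S|$ are at most $\psi'(a)/\eta^2\le1/(m\eta)+1/m^2$. Here $m=d$, so $S\to1$ in probability whenever $d\eta\to\infty$.

**Part 1.** We have $a\to\infty$, so $u/a\to1$. For $\rho_d\to\rho$, both $y$ and $\eta y$ tend to $0$ in probability, and (6) gives $\ell=\rho G_d+\rho^2/2+o_P(1)$.

The shift replaces $u$ by $u+\ell$. The variable $\ell$ is tight, and the maximum of the density of $u$ tends to $0$. Hence $Z$ and $Z+\delta$ lie on the same side of the sphere $\|x\|=T$ with probability tending to $1$. The side of $Z$ is independent of $G_d$.

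For $t=\rho z-\rho^2/2$, direct integration gives
$$e^t\bar\Phi(z)+\mathbb E\big(1-e^{t-\rho G-\rho^2/2}\big)_+=\bar\Phi(z-\rho).$$
Apply Lemma B.1 inside the ball with $z=z_B$, and outside it with $z=z_C$. Then
$$\limsup\mathbb Eg_d(Z+\delta)\le\kappa\bar\Phi(z_B-\rho)+(1-\kappa)\bar\Phi(z_C-\rho),$$
which is below $\frac12$ for $\rho<\rho_G$.

Conversely, let $g$ indicate $x_1\ge z_B+\epsilon$ inside the ball and $x_1\ge z_C+\epsilon$ outside it. This $g$ is feasible for large $d$, and its shifted error has a limit above $\frac12$ when $\rho>\rho_G+\epsilon$. So $r_{\rm DS}\to\rho_G$. The same argument with one region gives $r_{\rm NP}(A)\to z_A$.

**Part 2.** If $d\eta$ is bounded, (4) gives $\limsup M<1$, and Theorem 6.1(1) applies.

If $\eta/d$ is bounded away from $0$, then $a$ is bounded and $S\to1$. Put $Y_d(x)=a\ln(\|x\|^\eta/(2\sigma_g^\eta))$. The variables $Y_d(Z)$ are tight, because $\mathbb Ee^{\pm Y_d(Z)/2}=\Gamma(a\pm a/2)/\Gamma(a)$ is bounded. Take a subsequence that attains the upper limit of $r_{\rm NP}$ and along which $Y_d(Z)\Rightarrow Y$, independent of $G$. For fixed $\rho$,
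$$Y_d(Z+\delta)-Y_d(Z)=\tfrac d2\ln(1+y)=\rho G_d+\rho^2/2+o_P(1).$$

Let $z=z_A$ and $\chi(v)=b-\arctan v$, with $b$ chosen so that $\mathbb E\chi(Y)>0>\mathbb E\chi(Y+z^2/2)$. Set
$$K=\{x:x_1\ge z+\epsilon\chi(Y_d(x))\},\qquad\rho=z-\epsilon^2.$$
Then
$$\lim\mathbb P(Z\in K)=\mathbb E\bar\Phi(z+\epsilon\chi(Y))=1-A-\epsilon\varphi(z)\mathbb E\chi(Y)+O(\epsilon^2),$$
and
$$\begin{aligned}\liminf\mathbb P(Z+\delta\in K)&\ge\mathbb P\big(G>\epsilon^2+\epsilon\chi(Y+\rho G+\rho^2/2)\big)\\&=\tfrac12-\epsilon\varphi(0)\,\mathbb E\chi(Y+z^2/2)+O(\epsilon^2).\end{aligned}$$
For the last equality, the threshold is $O(\epsilon)$, and on $|G|=O(\epsilon)$ it equals $\epsilon\chi(Y+z^2/2)+O(\epsilon^2)$. For small $\epsilon>0$, the set $K$ is therefore eventually feasible and has shifted probability above $\frac12$. Thus $\limsup r_{\rm NP}\le z-\epsilon^2$. ∎

## D. Proofs of Theorem 6.1 and Proposition 6.2

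### D.1. Proof of Theorem 6.1

**Part 1.** The cone $K=\{x_1\ge\|x\|\sin\theta\}$ occupies a fraction $1-D$ of every centered sphere, so $1_K$ is feasible for both problems. Take $\rho=M\sqrt d\tan\theta$. Write $U_1=\sin\alpha$, where the latitude $\alpha\in[-\frac\pi2,\frac\pi2]$ has a symmetric law. Then $Z+\delta\in K$ exactly when
$$\sqrt d\,S\sin\alpha+\rho\ge\sqrt d\,S\cos\alpha\tan\theta,$$
that is, when $\sin(\theta-\alpha)\le w:=(M/S)\sin\theta$.

Let $\Pi(w)$ be the probability of this event given $w$. We have $\Pi(w)=1$ for $w\ge1$, and $\Pi(w)\ge\mathbb P(\alpha\ge\theta-\arcsin w)$ for $w<1$.

Let $w_1,w_2$ correspond to $S=s(v)$ and $S=s(1-v)$. Lemma A.1(1) gives $w_1+w_2>2\sin\theta$. If both are below $1$, convexity gives $\arcsin w_1+\arcsin w_2\ge2\theta$, and the symmetry of $\alpha$ yields $\Pi(w_1)+\Pi(w_2)\ge1$. If either is at least $1$, this inequality is immediate. Integrating over $v\in(0,\frac12)$ shows that $\mathbb P(Z+\delta\in K)\ge\frac12$.

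Finally, $G_d\Rightarrow G$ implies $\sqrt d\sin\theta\to z_D$, and hence $\sqrt d\tan\theta\to z_D$.

**Part 2.** Here $T=M\sqrt d$. Let $K$ be the set where $\sqrt d\,x_1/\|x\|$ exceeds the $B$-quantile of $G_d$ inside the ball, and the $C$-quantile outside it. Then $1_K$ is feasible. For fixed $\rho$,
$$\Big(\frac{\|Z+\delta\|}{\sqrt d},\ \frac{\sqrt d\,(Z_1+\rho)}{\|Z+\delta\|}\Big)\Rightarrow\Big(S,\ G+\frac\rho S\Big).$$
Consequently
$$\mathbb P(Z+\delta\in K)\to\int_0^{1/2}\Big[\Phi\Big(\frac\rho{s(v)}-z_B\Big)+\Phi\Big(\frac\rho{s(1-v)}-z_C\Big)\Big]dv .$$
At $\rho=M(z_B+z_C)/2$, the two arguments of $\Phi$ have positive sum by Lemma A.1(1). The integral then exceeds $\frac12$, and by continuity it still does so at a slightly smaller $\rho$. Taking $B=C=A$ gives the NP statement.

**Part 3.** With $m,\eta$ fixed and $\rho_d\to\rho$, Equation (6) gives
$$\ell\Rightarrow\tfrac12\big[(\rho/S+G)^2-G^2\big].\tag{7}$$
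Let $z=z_A$, fix $0<b<M$, and suppose $\rho\le bz$. Apply Lemma B.1 with $J=\mathbb R^d$ and $t=z^2/2$. Since $e^{z^2/2}\bar\Phi(z)\le1/z$,
$$\limsup\mathbb Eg_d(Z+\delta)\le\frac1z+\mathbb P\big(|\rho/S+G|\ge z\big)\le\frac1z+\mathbb P\Big(\frac bS+\frac{|G|}z\ge1\Big).$$
As $z\to\infty$, the right side tends to $\mathbb P(S\le b)<\frac12$. So $\liminf_dr_{\rm NP}\ge bz$ for all large $z$, and part 2 supplies the matching upper bound. Sharpness for DSRS follows from $r_{\rm DS}\ge r_{\rm NP}$ at $B=C=A$. ∎

### D.2. Proof of Proposition 6.2

Let $n=\sqrt{m\eta}$. As $m\to\infty$, Equation (3) and the central limit theorem for $u$ give $n(S-1)\Rightarrow\xi$, a standard normal variable.

For small $x$, define $x'$ by $\kappa\Phi(x)+(1-\kappa)\Phi(x')=\frac12$. Choose $B,C$ with $z_B=n+x$ and $z_C=n+x'$, so that $\rho_G=n$.

Suppose $\rho_d\to\rho\le n+\epsilon$. Apply Lemma B.1 with $t=z_B^2/2$ inside the ball and $t=z_C^2/2$ outside it. By (7), $\limsup_d\mathbb Eg_d(Z+\delta)$ is at most
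$$\mathbb P\Big(\frac{n+\epsilon}S+G\ge z_B,\ S\le s(\kappa)\Big)+\mathbb P\Big(\frac{n+\epsilon}S+G\ge z_C,\ S>s(\kappa)\Big)+O(1/n).$$
The error term includes the events $G\le-z_B$ and $G\le-z_C$. As $m\to\infty$, the bound tends to $1-F(x,\epsilon)$, where
$$F(x,\epsilon)=\mathbb E[\Phi(x-\epsilon+\xi);\,\xi\le z_\kappa]+\mathbb E[\Phi(x'-\epsilon+\xi);\,\xi>z_\kappa].$$
We have $F(0,0)=\frac12$ and, because $z_\kappa\ne0$,
$$\partial_xF(0,0)=\int_{-\infty}^{z_\kappa}\varphi^2-\frac\kappa{1-\kappa}\int_{z_\kappa}^\infty\varphi^2=\frac{\Phi(\sqrt2z_\kappa)-\kappa}{2\sqrt\pi\,(1-\kappa)}\ne0 .$$
Choose $x$, and then $\epsilon>0$, with $F(x,\epsilon)>\frac12$. For large $m$ we obtain $\liminf_dr_{\rm DS}\ge n+\epsilon>\rho_G$. ∎

## E. Proof of Theorem 6.3

**Setup for part 1.** Since $M<1$, we have $\mathbb P(S<1)>\frac12$. The left side of (2) decreases continuously from this value to $0$, strictly while it is positive. So $\mu_d$ exists and is unique.

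It suffices to treat subsequences along which $\mu_d\to\mu$ and $\mu_d/\lambda\to\beta$, both in $[0,1]$. Then
$$\mathbb P\big(\beta<S<\sqrt{1-\mu^2}\big)=\tfrac12,\qquad(\beta,\mu)\ne(0,0).\tag{8}$$
Put $\rho_*=\mu_d\sqrt d$. Then $\rho_*\to\infty$: this is clear if $\mu>0$, and follows from $\lambda\sqrt d\ge\sqrt{2L}$ if $\beta>0$. Also $\kappa\to\mathbb P(S\le1)<1$.

**Lower bound.** Fix $0<b<b'<1$. By (8) and the positivity of the density of $S$, there is an interval
$$[s_1,s_2]\subset\big(b'\beta,\ \sqrt{1-b'^2\mu^2}\big)\quad\text{with}\quad\mathbb P(s_1\le S\le s_2)>\tfrac12 .$$
Let $E$ be the event that $S\in[s_1,s_2]$ and $2b\rho_*|Z_1|+b^2\rho_*^2\le b'^2\rho_*^2$. Since $Z_1$ is tight, $\lim\mathbb P(E)>\frac12$.

On $E$, for large $d$ and all $\rho\le b\rho_*$,
$$\|Z+\delta\|^2\le d\,(s_2^2+b'^2\mu_d^2)\le T^2,\qquad y\le y_d:=b'^2\mu_d^2/s_1^2 .$$
The numbers $y_d$ are bounded, $u$ is bounded on $E$, and (6) is increasing in $y$. Hence, for a constant $c_1$,
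$$\ell\le t_d:=(d/2+c_1)\ln(1+y_d)\quad\text{on }E.$$

Because $s_1>b'\beta$, there is a fixed $\gamma\in(0,1)$ with $y_d\le\gamma\lambda^2$ for large $d$. As $y_d$ is bounded, there is a fixed $\gamma'>0$ such that
$$L=\tfrac d2\ln(1+\lambda^2)\ge\tfrac d2\ln(1+y_d/\gamma)\ge(1+\gamma')\,\tfrac d2\ln(1+y_d).$$
Together with $L\to\infty$, this gives $e^{t_d-L}\to0$.

Apply Lemma B.1 on the ball with $t=t_d$, and use $g\le1$ outside it. Every feasible $g$ satisfies
$$\mathbb Eg(Z+\delta)\le e^{t_d-L}+1-\mathbb P(E)<\tfrac12$$
for large $d$ and all $\rho\le b\rho_*$. Thus $r_{\rm DS}\ge b\rho_*$.

**Upper bound.** Take $\rho=b\rho_*$ with $b>1$, and let
$$K_1=\{\|x\|>T,\ x_1\ge\rho/2\}.$$
By Chebyshev's inequality, its conditional probability outside the ball is at most $4/(\rho^2(1-\kappa))\to0$.

If $\beta=0$, let $K_2=\emptyset$. If $\beta>0$, then $\lambda$ and $L/d$ are bounded. In that case define $\theta\in(0,\frac\pi2)$ by $\cos^{d-2}\theta=e^{-L}$, so that $\tan\theta\sim\lambda$, and let
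$$K_2=\{\|x\|\le T,\ x_1\ge\|x\|\sin\theta\}.$$
The latitude has density proportional to $\cos^{d-2}\alpha$, and $\cos(\theta+v)\le\cos\theta\cos v$ for $0\le v\le\frac\pi2-\theta$. So $K_2$ has conditional probability at most $e^{-L}$ inside the ball. Thus $K_1\cup K_2$ is feasible for large $d$.

Write $Z_\perp$ for the component of $Z$ orthogonal to $e_1$. In probability,
$$\frac{Z_1+\rho}\rho\to1,\qquad\frac{\|Z_\perp\|}{\sqrt d}-S\to0,\qquad\frac{\|Z+\delta\|^2}d-S^2\to b^2\mu^2 .$$
Up to events of vanishing probability, $Z+\delta$ lies in $K_1$ whenever it is outside the ball, which happens if $S^2>1-b^2\mu^2$. It lies in the cone $x_1\ge\|x_\perp\|\tan\theta$, and hence in $K_1\cup K_2$, if $S<b\beta$. By (8) and $b>1$, the union of these two events has probability above $\frac12$. Hence $r_{\rm DS}\le b\rho_*$ for large $d$. Letting $b\to1$ in both bounds proves part 1.

**Part 2.** If $M=1$, take $\rho=\epsilon\sqrt d$ and the set $K_1$ alone. It is eventually feasible, and its shifted probability tends to $\mathbb P(S^2>1-\epsilon^2)>\frac12$. Since $\epsilon>0$ is arbitrary, $r_{\rm DS}=o(\sqrt d)$.

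If $M>1$, take $K=\{\|x\|>T,\ x_1\ge w\}$. By Chebyshev's inequality it is eventually feasible for a large constant $w$. For fixed $\rho$, its shifted probability tends to $\mathbb P(S>1,\ SG+\rho\ge w)$. Since $\mathbb P(S>1)>\frac12$, this exceeds $\frac12$ for a large constant $\rho$. Hence $r_{\rm DS}=O(1)$. ∎
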